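# Lossless Indexed Predicates for Regular Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regular abstractions of Hong and Lin approximate an array system twice. Indexed predicates first turn arrays into words, and the resulting sets of words are then enlarged to regular languages. We determine when the second approximation is unnecessary. Call a finite set of indexed predicates *lossless* if the abstraction of every quantifier-free formula is already regular.

Over integer difference arithmetic, a set is lossless exactly when the simple paths of an associated periodic graph have weights bounded above. With index offsets in unary, deciding this is PSPACE-complete. For programs specified without quantifiers, these are also exactly the sets for which passing to regular languages never has to lose a safety proof. Over linear rational arithmetic, losslessness amounts to finiteness of a semigroup of linear relations, and it is decidable. Over linear integer arithmetic it is undecidable, even for equations. To prove this, we show that it is undecidable whether the runs of a partial generalized Collatz map on one integer have bounded length.

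## 1 Introduction

Arrays over an infinite data domain model both sequential programs and protocols with unboundedly many processes. Hong and Lin [12] brought such systems within reach of regular model checking. They evaluate a few *indexed predicates*, such as $a[\mathtt i]\le a[\mathtt i+1]$, at every position, so that a state becomes a word over a finite alphabet. A formula $\phi$ becomes a set $\alpha(\phi)$ of abstract states. A regular model checker needs automata, so $\alpha(\phi)$ is then replaced by a regular superset.

When a proof attempt fails, either step may be responsible. The predicates may be too weak, or the superset may be too large. A best regular superset exists only if $\alpha(\phi)$ is itself regular, since otherwise one more spurious point can always be removed. This raises a question about the predicates alone:

> For which sets of indexed predicates does every quantifier-free formula have a best regular abstraction, and can these sets be recognized?

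We call such sets *lossless*, and all others *lossy*.

**Contributions.** We answer the question for the difference arithmetic used in [12], for linear integer arithmetic, which is suggested there as an extension, and for linear rational arithmetic.

| Element theory | Criterion | Deciding losslessness |
|---|---|---|
| Difference arithmetic over $\mathbb Z$ | simple paths have weights bounded above | PSPACE-complete (unary index offsets) |
| Linear arithmetic over $\mathbb Q$ | a semigroup of linear relations is finite | decidable |
| Linear arithmetic over $\mathbb Z$ | no effective criterion exists | undecidable, even for equations |

*Table 1. Summary of Theorems 4.5, 4.6, 5.3 and 6.3.*

For difference arithmetic, the criterion also governs programs whose guards, initial conditions and error conditions are quantifier-free. With lossless predicates, the exact abstraction of every such program is an effectively regular transition system. With lossy predicates, some program has a safe exact abstraction although all its regular abstractions over those predicates are unsafe.

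A set of predicates has no control flow and no initial state, and each predicate can be asserted, denied or ignored at each position. The usual reductions from halting therefore do not apply. Our undecidability proof instead builds a recursive simulation, in the spirit of Hooper [13], inside a single integer. A bound on $p$-adic logarithmic forms limits the depth of the recursion.

## 2 An illustrative example

Take the predicate $a[\mathtt i+1]=a[\mathtt i]+1$ and the guard
$$\phi:=\ a[p]=a[p']\ \wedge\ a[q]=a[q'].$$
Let $p<q<p'<q'$, and consider the word with ones exactly on $[p,q)$ and $[p',q')$. It belongs to $\alpha(\phi)$ if and only if $q-p=q'-p'$. Hence $\alpha(\phi)$ is not regular.

The predicate $a[\mathtt i+1]>a[\mathtt i]$ also counts, since a block of $n$ ones forces a rise of at least $n$. However, no word imposes a large finite *upper* bound on a rise, so two counts can never be compared. This predicate turns out to be lossless. More generally, $a[\mathtt i+1]\le a[\mathtt i]+c$ is lossless over $\mathbb Z$ precisely when $c\in\{-1,0\}$.

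Predicates cannot be judged one at a time. Each of $b[\mathtt i]=a[\mathtt i]+1$ and $a[\mathtt i+1]=b[\mathtt i]$ is lossless, but together they reproduce the first example.

## 3 Preliminaries

**Array logic.** We use the logic of [12]. Arrays are total functions on $\mathbb Z$. Index variables range over $\mathbb N$, and at least one of them is an immutable *parameter*. An index term is a constant, or an index variable plus a constant. Index terms occur in data atoms only inside brackets.

We consider three element theories. In difference arithmetic (DA), data are integers, and data atoms have the form $y\bowtie x+c$, where each of $x,y$ is an array cell, a data variable or $0$. In linear rational arithmetic (LRA) and linear integer arithmetic (LIA), data atoms are arbitrary linear comparisons. Throughout, ${\bowtie}\in\{=,\ne,<,\le,>,\ge\}$.

**Abstraction.** Fix a set $\mathcal P=\{P_1,\dots,P_m\}$ of atoms containing a designated index variable $\mathtt i$. A state $s$ has the abstraction $\alpha(s)=(t,w)$. Here $t$ lists the values of the index variables, including the parameters. The length $N$ of $w$ is the largest parameter value, and bit $k$ of $w[j]$ is the truth value of $P_k[j/\mathtt i]$. Put $\alpha(\phi)=\{\alpha(s):s\models\phi\}$. A set or relation of abstract states is *regular* if a finite automaton recognizes it, with numbers written in unary and all components read in parallel.

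**Definition 3.1.** $\mathcal P$ is *lossless* if $\alpha(\phi)$ is regular for every quantifier-free formula $\phi$. The formula may use variables that do not occur in $\mathcal P$.

The bits of a predicate that compares only indices are a regular function of $t$, so we discard such predicates. A term $a[\mathtt i+s]$ is *local*, and we fix $r\ge1$ with $|s|\le r$ for all local terms. Data variables and array terms without $\mathtt i$ are *global*.

**Programs.** A *program* consists of an initial formula, an error formula and finitely many guarded commands, with all formulae quantifier-free. As in [12], a command assigns terms or nondeterministic values to finitely many index variables and cells.

The *exact abstraction* of a program consists of the images under $\alpha$ of its initial states, transitions and error states. A *regular abstraction* consists of regular supersets of these three images. Either is *safe* if it has no path from an initial state to an error state.

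**Summaries.** A *pattern* is a nonempty word over $\{0,1,?\}^m$. It prescribes a literal for each bit other than $?$. The *window* $X_j$ consists of the cells at positions $j-r,\dots,j+r-1$ of the arrays in $\mathcal P$, together with one independent variable for each global term of $\mathcal P$. The letter at position $j$ thus constrains $X_j$ and $X_{j+1}$.

The *summary* $[u]$ of a pattern of length $n$ is the set of values taken by $(X_1,X_{n+1})$ in the solutions of $u$. The summary $[uv]$ is the relational composition of $[u]$ and $[v]$.

**Lemma 3.2.** *If the words over $\{0,1\}^m$ have finitely many summaries, then $\mathcal P$ is lossless.*

*Proof.* A quantifier-free formula $\phi$ and the global terms of $\mathcal P$ name boundedly many cells. Given $(t,w)$, cut $w$ at both ends and before the position of each named cell. Every named cell that a local term can refer to then lies in the window at a cut.

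Membership in $\alpha(\phi)$ is now determined by the summaries of the factors, the truth values of the index atoms of $\phi$, and the coincidences among named cells and entries of these windows. A finite automaton can compute this information. ∎

**Standard layouts.** Our lower bounds use abstract states of the following shape. The parameters lie at fixed distances from the right end $N$, with one of them equal to $N$. The other index variables of $\mathcal P$ lie at fixed positions near the left end. We spread these positions out so that distinct global terms name distinct cells, all within two margins of fixed width.

Between the margins lie a left part and a right part, into which fresh index variables point. The encoding of the state is then the concatenation of two strings, one for each part with its margin.

Let $\psi$ be a quantifier-free formula over $2k$ pairs of windows. For $k$-tuples of patterns $\bar u,\bar v$, write $\bar u\sim_\psi\bar v$ if $\psi$ is satisfied by members of $[u_1],\dots,[u_k],[v_1],\dots,[v_k]$ that agree on the global terms.

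**Lemma 3.3.** *If $\mathcal P$ is lossless, then for each $\psi$ there are only finitely many sets of the form $\{\bar v:\bar u\sim_\psi\bar v\}$.*

*Proof.* In a standard layout, put $\bar u$ in the left part and $\bar v$ in the right part. Surround each pattern by $2r$ letters consisting of $?$, and fill the margins with such letters. Mark the ends of the patterns by fresh index variables, and let $\phi$ state $\psi$ about the marked windows.

The layout can be completed to a member of $\alpha(\phi)$ if and only if $\bar u\sim_\psi\bar v$. If $\alpha(\phi)$ is regular, so is the language of all strings with such a completion. The claim follows from the Myhill–Nerode theorem. ∎

## 4 Lossless predicates in difference arithmetic

In this section the element theory is DA. After negating predicates where necessary, each has the form $y-x\le c$ or $y-x=c$. We view a constraint $y-x\le d$ as an arc $x\to y$ of weight $d$. A finite set of arcs has an integer solution if and only if it has no negative cycle.

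### 4.1 The Gain Graph

**Definition 4.1.** The vertices of the *gain graph* of $\mathcal P$ are the cells $a[j]$ with $j\in\mathbb Z$. Each instance of a predicate whose two terms are both local contributes two opposite arcs:

- $y-x\le c$ contributes $x\to y$ of weight $c$ and $y\to x$ of weight $-c-1$;
- $y-x=c$ contributes $x\to y$ of weight $c$ and $y\to x$ of weight $-c$.

$\mathcal P$ has *bounded gain* if the weights of simple paths are bounded above.

Every arc is implied by a literal of its predicate, and that literal holds whenever the arc is tight. An inequality arc is equivalent to its literal. Global terms play no part in the definition.

### 4.2 From Local to Global Consistency

Let $Z_0,\dots,Z_N$ be sets of variables, called *bags*, such that each variable occurs in an interval of bags. A sequence of integer valuations $\sigma_j$ of $Z_j$ is *$B$-coherent* if consecutive valuations agree on every atom $y-x\le d$ with $|d|\le B$ over their shared variables. Such an atom then has the same truth value in all bags containing $x$ and $y$.

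**Lemma 4.2.** *Let $\Gamma$ be a finite set of arcs whose simple paths have weight at most $K\ge0$. Suppose that each arc is satisfied by some valuation in a fixed $(3K+1)$-coherent sequence. Then $\Gamma$ is satisfiable.*

*Proof.* Put $B=3K+1$. For a simple path $\pi$, let $\mathrm{pre}(\pi)$ and $\mathrm{suf}(\pi)$ be the largest weights of a prefix and a suffix, possibly empty. Both lie in $[0,K]$. Define
$$\beta(\pi)=\max\{\mathrm{wt}(\pi),\ \mathrm{pre}(\pi)+\mathrm{suf}(\pi)-B\}\in[-B,K].$$
If $\pi=\pi_1\pi_2$, then $\beta(\pi_1)+\beta(\pi_2)\le\beta(\pi)$. This is clear when both maxima are attained by the weights. The mixed cases follow from $\mathrm{wt}(\pi_1)+\mathrm{pre}(\pi_2)\le\mathrm{pre}(\pi)$ and its mirror image. The last case follows from $\mathrm{suf}(\pi_1)+\mathrm{pre}(\pi_2)\le B$.

We claim that if $\pi$ leads from $x$ to $y$, then $y-x\le\beta(\pi)$ holds in all bags containing both $x$ and $y$. For a single arc this follows from coherence.

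For a longer path, suppose that such a bag exists. The bags containing an interior vertex of $\pi$ form an interval, which meets the intervals of $x$ and $y$. Three pairwise intersecting intervals have a common point, so some bag contains $x$, $y$ and an interior vertex $z$. Split $\pi$ at $z$ and apply induction. In that bag, $y-x\le\beta(\pi_1)+\beta(\pi_2)\le\beta(\pi)$, and coherence gives the claim.

A negative loop is satisfied by no valuation. Any other negative simple cycle consists of a simple path $\pi$ and a closing arc of weight $d\le K$. In a bag satisfying that arc, we obtain
$$0\le\beta(\pi)+d\le\max\{\mathrm{wt}(\pi)+d,\ 3K-B\}<0,$$
a contradiction. ∎

**Proposition 4.3.** *If $\mathcal P$ has bounded gain, then the exact abstraction of every quantifier-free formula and of every command is regular.*

*Proof.* We treat a command; a formula is the same with no primed state. The index part of the command is a regular condition on $t,t'$. Once it holds, a pair $((t,w),(t',w'))$ is an abstract transition if and only if the data part of the command and the literals prescribed by $w,w'$ are jointly satisfiable.

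The variables of this system are the old cells, the data variables, one variable for each value written, and one variable for $0$. A primed cell denotes the old cell unless it is overwritten. Call a variable *global* if it is not a cell, or if it is named by a term without $\mathtt i$ in the command, in $\mathcal P$, or in the primed copy of $\mathcal P$. There are at most $h$ global variables, where $h$ does not depend on the states.

Let $Z_0$ consist of the global variables. For $1\le j\le N$, let $Z_j$ also contain the cells within distance $r$ of $j$. Let $K_0$ bound the gain of $\mathcal P$, and let $c_0$ exceed the absolute value of every constant in the normalized data atoms. Put
$$K=(h+1)K_0+2hc_0,\qquad B=3K+1.$$

A *local solution* is a $B$-coherent sequence in which $\sigma_0$ satisfies the data part of the command and $\sigma_j$ satisfies the literals at position $j$. Its existence is a regular property. At each position, an automaton guesses a satisfiable truth assignment to the atoms $y-x\le d$ with $|d|\le B$ over the bag, and compares it with the previous guess. Which terms name the same cell is determined by comparisons of index terms, and these are regular.

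Every solution gives a local solution. Conversely, given a local solution, collect the literals prescribed by $w,w'$ and the literals that $\sigma_0$ makes true among the data atoms of the command. Replace each equation by two arcs. Replace each disequation by the strict inequality that its valuation satisfies.

An arc between non-global variables now weighs at most as much as a parallel arc of the gain graph. A simple path consists of at most $h+1$ segments avoiding global variables and at most $2h$ other arcs. Its weight is therefore at most $K$. Lemma 4.2 gives a solution, which we shift so that the variable for $0$ has value zero. ∎

### 4.3 The Characterization

**Proposition 4.4.** *If $\mathcal P$ does not have bounded gain, there is a quantifier-free $\phi$ such that every regular superset of $\alpha(\phi)$ contains some $\alpha(s)\notin\alpha(\phi)$.*

*Proof.* Let $c_0$ bound the absolute weights of arcs, and take a simple path $\pi$ of weight $g>0$. For a prefix $\rho$ of $\pi$, let $h(\rho)$ be minus the weight of the reversed path. Thus $h(\rho)$ is the weight of $\rho$ plus its number of inequality arcs. Choose the longest $\rho$ with $h:=h(\rho)\le g$. Then $h\ge g-c_0$, and $h=g$ if $\pi$ has no inequality arc.

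In a standard layout, place a translate of $\pi$ in the left part and a translate of $\rho$ in the right part. Surround each by $4r$ unused positions. Give both initial vertices the value $0$. Make every arc of $\pi$ tight, except that one inequality arc, if there is one, receives slack $g-h$. Make every arc of the reverse of $\rho$ tight. Set all other data to $0$.

Both final vertices have value $h$. So the state satisfies the formula $\phi$ that equates the two initial cells and equates the two final cells, using four fresh index variables. The left part of its word forces a difference of at most $g$ along $\pi$. The right part forces a difference of at least $g-c_0$ along $\rho$.

The formula $\phi$ depends only on the arrays containing the endpoints, so one $\phi$ serves for infinitely many $g$. Take a deterministic automaton for a superset of $\alpha(\phi)$. For two of these weights with $g<\tilde g-c_0$, it is in the same state after the left part. It therefore accepts the left part for $g$ followed by the right part for $\tilde g$.

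This abstract state is not in $\alpha(\phi)$. It is, however, the abstraction of the state obtained by pasting the two valuations, because both are zero near the cut and on all global terms. ∎

**Theorem 4.5.** *Over DA, the following are equivalent.*

1. *$\mathcal P$ has bounded gain.*
2. *The exact abstraction of every program is regular.*
3. *$\mathcal P$ is lossless.*
4. *Every program whose exact abstraction is safe has a safe regular abstraction over $\mathcal P$.*

*Proof.* Proposition 4.3 shows that (1) implies (2), and (2) implies (3) and (4). Suppose that (1) fails, and take $\phi$ from Proposition 4.4. Then $\alpha(\phi)$ is not regular, so (3) fails.

To refute (4), consider a program that starts in $\phi$ with some fresh index variables set to zero. It uses them as the counters and control location of a deterministic counter machine, and it changes nothing else. The machine reads $(t,w)$ through index comparisons and guards $P_k[j/\mathtt i]$ with $1\le j\le N$. It decides whether $(t,w)\in\alpha(\phi)$, which is a quantifier-free satisfiability problem. It enters the error location if and only if the answer is no.

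Each step is determined by the abstract state, so the exact abstraction is safe. Now take any regular abstraction. Restricting its initial set to states where the fresh variables are zero gives a regular superset of $\alpha(\phi)$. This contains some $\alpha(s)\notin\alpha(\phi)$. The concrete run from $s$ reaches the error location, and its image is a path of the regular abstraction. ∎

### 4.4 Complexity

A positive cycle does not by itself make the gain unbounded, because a simple path cannot repeat it. We exploit this to implement mutual exclusion.

**Theorem 4.6.** *Over DA, with index offsets written in unary, losslessness is PSPACE-complete. Hardness holds for predicates $b[\mathtt i+s]\le a[\mathtt i]+d$ with $|s|\le1$ and $|d|\le3$. For a lossless set, the automata in Theorem 4.5(2) are computable.*

*Proof.* **Upper bound.** Encode a finite set of arcs by listing the arcs chosen at successive positions. An automaton can check that they form one simple path. It stores the in-degrees and out-degrees of the cells in the window, which of these cells are joined by a fragment, and which ends of the path have been passed. Its states have polynomial size.

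Give each letter the total weight of its arcs. The gain is unbounded if and only if some accepting run contains a cycle of positive weight. If such a cycle exists, there is a simple one, of at most exponential length. It can be guessed and summed in polynomial space. If none exists, the number of states times the largest letter weight bounds the gain. This makes Proposition 4.3 effective.

**Lower bound.** Take a deterministic linear-space machine and an input. Encode configurations by $n$ bits so that bit $1$ signals acceptance and each bit of the successor depends on constantly many bits. Redefine the successor of every vector with bit $1$ set to be the initial configuration. The successor relation is then a CNF $T(x,x')$ of polynomial size. If the machine accepts, some orbit sets bit $1$ infinitely often. Otherwise, every orbit sets it at most once.

Build a periodic digraph as follows. Period $j$ is a series of blocks, the last of which leads into period $j+1$. Each bit of a vector $x^j$ has a block with two parallel lanes, one for each value. Each clause of $T(x^{j-1},x^j)$ has a block with one lane for each literal.

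For every literal occurrence, add a *gate*: two vertices $z,z'$ with arcs $z\to z'$ and $z'\to z$, both of weight $3$. The lane of the literal enters at $z$ and leaves from $z'$. The bit lane that falsifies the literal enters at $z'$ and leaves from $z$. Both entry arcs weigh $-3$. Successive gates on a lane are separated by private vertices. The lane for $x^j_1=1$ has a *bonus arc* of weight $1$. All other arcs weigh $0$.

Subdivide every arc into nine short arcs, the first of which carries its weight. Use one array for each vertex of a period and one inequality predicate for each short arc. In the gain graph, an original arc of weight $d$ can also be traversed backwards, with weight $-d-9\le-6$.

Suppose that the machine accepts. Follow its orbit, choosing a true literal in every clause. No gate is used twice, so this gives simple paths. At the end of each period, the weight equals the number of bonus arcs used. Hence the gain is unbounded.

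Suppose that the machine does not accept. Apart from bounded pieces at its ends, a simple path consists of whole original arcs. Say it has $k_1$ backward arcs and $k_2$ *jumps*, where a jump enters a gate on one lane and immediately leaves on the other. Cutting at these places leaves at most $k_1+k_2+1$ pieces, each of which follows lanes.

No gate is used twice, so consecutive periods that a piece traverses completely satisfy $T$. A piece therefore has at most three bonus arcs: one in its complete periods and one at each end.

Each forward arc of weight $3$ is first on the path, follows a backward arc, or follows its own entry arc. The entry arc of a jump is followed by no such arc. The total weight is thus at most
$$3(k_1+k_2+1)+\bigl(3(k_1+1)-3k_2\bigr)-6k_1=6.$$
So the gain is bounded. Since PSPACE is closed under complement, the result follows. ∎

## 5 Lossless predicates in linear rational arithmetic

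Over $\mathbb Q$, only the hyperplanes underlying the predicates matter. Write each predicate as $f\bowtie0$ with $f$ affine. Homogenize $f$ by multiplying its constant term by a new variable $\tau$.

For $Y\subseteq\mathcal P$, let $L_Y$ be the linear relation consisting of the pairs $((X_1,\tau),(X_2,\tau))$ that agree on shared entries and annihilate the homogenized forms in $Y$. Let $\mathbb S(\mathcal P)$ be the semigroup that these relations generate under composition.

### 5.1 Circuits and Eliminants

**Proposition 5.1.** *Over LRA, $\mathcal P$ is lossless if and only if $\mathbb S(\mathcal P)$ is finite.*

*Proof.* Words and products of length less than $2r$ are finite in number, so consider positions $1,\dots,n$ with $n\ge2r$. Let $b$ list the entries of $X_1$ and $X_{n+1}$, with each global term listed once. Let $y$ list the remaining cells. Each predicate instance $e$ has a form $f_e=g_e(b)+h_e(y)$, with $g_e$ affine and $h_e$ linear.

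A *circuit* is a minimal set $C$ of instances admitting a nontrivial dependency $\sum_{e\in C}\lambda_eh_e=0$. Its *eliminant* is $\varepsilon_C=\sum_{e\in C}\lambda_eg_e$, which is unique up to scaling. All eliminants are affine forms in the same variables $b$.

The dependencies of any set of instances are spanned by those of its circuits. So a product of the relations $L_Y$ is the common kernel of the homogenized eliminants of the circuits it contains. Selecting just one circuit gives the kernel of its eliminant alone. Hence $\mathbb S(\mathcal P)$ is finite if and only if there are finitely many eliminants up to scaling.

*Suppose that there are finitely many.* We use a theorem of Rockafellar [22, Theorem 22.6]. A real subspace $L$ misses a product of nonempty intervals $I_e$ if and only if some nonzero $\lambda\in L^\perp$ of minimal support satisfies $\sum_e\lambda_eI_e\subseteq(0,\infty)$.

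Prescribe a sign for each $f_e$, and let $J_e$ be the set of reals of that sign. Apply the theorem with $L$ the image of $y\mapsto(h_e(y))_e$ and $I_e=J_e-g_e(b)$. The sum in the criterion is $\sum_e\lambda_eJ_e-\varepsilon_C(b)$ for a circuit $C$. So whether the prescribed signs are attainable depends only on the signs of the eliminants at $b$. For rational $b$, real and rational attainability coincide.

Every summary is therefore a union of faces of one finite hyperplane arrangement, and Lemma 3.2 applies.

*Suppose that there are infinitely many.* Choose infinitely many circuits with nonconstant, pairwise nonproportional eliminants. For fixed $b$, the attainable vectors $(f_e)_{e\in C}$ are exactly those satisfying $\sum_e\lambda_ef_e=\varepsilon_C(b)$. After passing to an infinite subfamily, one of two cases holds.

- *Every circuit uses only equations and disequations.* Let the pattern $u_C$ prescribe $f_e=0$ throughout $C$, and let $v_C$ negate one of these literals. Then $[u_C]=\{\varepsilon_C=0\}$ and $[v_C]=\{\varepsilon_C\ne0\}$.
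- *Every circuit uses an inequality.* For each inequality, let $u_C$ prescribe the literal that reads $\lambda_ef_e\ge0$ or $\lambda_ef_e>0$, and let $v_C$ prescribe its negation. Both prescribe $f_e=0$ on the rest of $C$. Then $[u_C]$ contains $\{\varepsilon_C>0\}$ and $[v_C]$ contains $\{\varepsilon_C<0\}$. The two summaries are disjoint, since one pattern contains a strict inequality.

In both cases $[u_C]$ misses $[v_C]$. For $C\ne D$, the two hyperplanes differ, so $[u_C]$ meets $[v_D]$ or $[u_D]$ meets $[v_C]$. Apply Lemma 3.3 with $\psi$ equating the two pairs of windows. It follows that $\mathcal P$ is lossy. ∎

### 5.2 Deciding Finiteness

Finiteness of a finitely generated semigroup of rational matrices is decidable [14, 18]. We reduce to this problem by adapting the familiar induction on rank [5, 19] to relations.

**Lemma 5.2.** *It is decidable whether finitely many linear relations on $\mathbb Q^d$ generate a finite semigroup.*

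*Proof.* We compose from left to right. For a linear relation $x$, let $\ker x=\{v:(v,0)\in x\}$ and $\operatorname{ind}x=\{v:(0,v)\in x\}$. The relation induces an isomorphism
$$\bar x:\operatorname{dom}x/\ker x\longrightarrow V_x:=\operatorname{im}x/\operatorname{ind}x.$$
It is determined by $\bar x$ and these four spaces. Its *rank* is $\dim V_x$.

We have $\ker x\subseteq\ker xy\subseteq\operatorname{dom}xy\subseteq\operatorname{dom}x$. So rank cannot increase under composition, and if $xy$ has the rank of $x$, it has the same domain and kernel. The dual statement holds for $y$, $\operatorname{im}$ and $\operatorname{ind}$.

For $k=d,\dots,0$, we list the elements of rank $k$ or detect that there are infinitely many. Let $T$ consist of the empty product and the elements of higher rank, which are already listed. Let $X$ be the finite set of rank-$k$ products $tg$, where $t\in T$ and $g$ is a generator.

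Repeatedly removing the shortest prefix of rank $k$ writes every rank-$k$ product as $x_1\cdots x_nt$, with $x_j\in X$ and $t\in T$. It therefore suffices to decide finiteness of the set $\Pi$ of rank-$k$ products over $X$. If $\Pi$ is finite, saturation lists it, and the required elements are the rank-$k$ members of $\Pi T$.

For $x,y\in X$, define
$$\Theta_{xy}=\{(v+\operatorname{ind}x,\ w):v\in\operatorname{im}x,\ (v,w)\in y\}.$$
If $z$ has the same $\operatorname{im}$ and $\operatorname{ind}$ as $x$, then $zy$ is the pullback of $\Theta_{xy}$ along the surjection $\operatorname{dom}z\to V_x$. Thus $zy$ has rank $k$ if and only if $xy$ does. In that case $\Theta_{xy}$ induces an isomorphism $M_{xy}:V_x\to V_y$, and $\overline{zy}=\bar zM_{xy}$.

By induction, $x_1\cdots x_n$ has rank $k$ if and only if every $x_jx_{j+1}$ does. Its four spaces then come from $x_1$ and $x_n$, and its isomorphism is $\bar x_1M_{x_1x_2}\cdots M_{x_{n-1}x_n}$. In particular, $\Pi$ is finite when $k=0$.

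For $k>0$, choose bases of the spaces $V_x$. For each $M_{xy}$, form the block matrix indexed by $X\times X$ whose only nonzero block is $M_{xy}$, at position $(x,y)$. The set $\Pi$ is finite if and only if these matrices generate a finite semigroup. ∎

Proposition 5.1 and Lemma 5.2 give the following result.

**Theorem 5.3.** *Over LRA, losslessness is decidable.*

## 6 Lossless predicates in linear integer arithmetic

Over $\mathbb Z$, a chain of equations may fail for reasons of divisibility. This is enough to make losslessness undecidable.

A *Collatz system* is a finite list of rules $M_ky+C_k\mapsto A_ky+B_k$, where $y$ ranges over $\mathbb Z$. The coefficients are integers with $M_k>0$ and $A_k\ne0$, and the classes $C_k\bmod M_k$ are pairwise disjoint. The rules define a partial map on $\mathbb Z$.

The system is *bounded* if there is a common bound on the lengths of its runs from all starting values. The *slope* of a finite run is the product of the ratios $A_k/M_k$ of the rules it uses.

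**Theorem 6.1.** *From a deterministic two-counter machine $\mathcal M$, started with zero counters, one can compute a Collatz system with the following properties. If $\mathcal M$ halts, the system is bounded. Otherwise, its runs have infinitely many slopes. In particular, boundedness of Collatz systems is undecidable.*

### 6.1 A Recursive Program in One Integer

Following Conway [6], we store counters as prime exponents. A run may begin in a meaningless configuration with huge counters. Following Hooper [13], we therefore make every long loop launch a fresh simulation. Here a launch replaces $x$ by $1-cx$ for a constant $c$. The length of the new simulation is determined by how close $cx$ is to $1$ in a $p$-adic metric.

Let $p_0,p_1,p_2=3,5,7$, with subscripts modulo $3$. Choose distinct primes $q_1,\dots,q_4>7$ so that, for each $\ell$, the four numbers
$$q_4/q_3,\qquad p_{\ell+1}/(p_\ell q_j)\quad(j=1,2,3)\tag{1}$$
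are primitive roots modulo $p_{\ell-1}^2$. They are then primitive roots modulo all powers of $p_{\ell-1}$. It suffices to prescribe unit residues for the $q_j$ modulo $9$, $25$ and $49$, so such primes exist by the Chinese remainder theorem and Dirichlet's theorem.

Write $v_p$ for the $p$-adic valuation. Yu's bound for $p$-adic logarithmic forms [23] gives a constant $\kappa$ with the following property. Let $\nu\ne1$ be a product of powers of $2,3,5,7,q_1,\dots,q_4$ whose exponents have absolute value at most $E$, where $E\ge3$. Then
$$v_p(\nu-1)\le\kappa\log E\qquad(p=3,5,7).\tag{2}$$

Our program has one integer register $x$ and a finite control. The control includes a *level* $\ell\in\mathbb Z/3$ and a state of $\mathcal M$. At level $\ell$, the register holds:

- the *meter* $e=v_{p_\ell}(x)$;
- the *fuel* $f=v_{p_{\ell+1}}(x)$;
- the counters $c_j=v_{q_j}(x)$ for $j=1,\dots,4$.

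We call $p_{\ell-1}$ the *clock prime*. Every instruction blocks unless $x$ is odd and prime to the clock prime. It also blocks if it would make an exponent negative.

```
1  while f ≥ 2:
2      f -= 2, e += 2, c3 += 2
3      block if M has halted; otherwise do one step of M on c1, c2,
           changing c3 by the opposite amount
4      while c3 > 0:  call;  c3 -= 1, c4 += 1
5      while c4 > 0:  call;  c4 -= 1, c3 += 1
6  for j = 1, 2, 3:
       while cj > 0:  call;  cj -= 1, e -= 1, f += 1
7  return
```

Updates separated by commas happen simultaneously. The five loops containing `call` are the *inner loops*. A *call site* consists of an inner loop and a state of $\mathcal M$. Number the sites $\rho=1,\dots,R$, and compute $\theta\ge1$ such that
$$\kappa\log(n+R)<n\quad\text{for all }n\ge\theta.\tag{3}$$

The instruction `call` is skipped unless the counter tested by its loop is at least $\theta$. Otherwise, at site $\rho$, it performs
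$$x\ \longmapsto\ 1-2^\rho Q_\ell\,x,\qquad Q_\ell=p_\ell\,p_{\ell+1}\,q_1q_2q_3q_4.$$
It then starts line 1 at level $\ell+1$, with $\mathcal M$ in its initial state. The callee starts with $e=c_1=\dots=c_4=0$. Its fuel prime is the caller's clock prime, and its clock prime is the caller's meter prime.

The instruction `return` inverts a call. At level $\ell+1$, it requires $x=1-2^\rho Q_\ell y$ for a site $\rho$ and an integer $y$ satisfying all the guards of that call. Since $y$ is odd, $\rho$ is unique. The register becomes $y$, and execution resumes at level $\ell$ just after that call.

All guards are congruence conditions, and all updates are affine with nonzero slope. If there are $S$ control states, encoding a configuration as $Sx+\sigma$ with $0\le\sigma<S$ gives a Collatz system with the same slopes.

### 6.2 Correctness of the Simulation

In a finite run, the *height* of a configuration is the number of preceding calls minus the number of preceding returns. For each height $h$ that occurs, a *frame* is a maximal interval of configurations of height at least $h$. Its *own* configurations are those of height $h$. Frames form a tree under inclusion.

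A frame is *opened* if a call in the run immediately precedes it, and *closed* if a return immediately follows it. It is *anchored* if it is opened or closed. Every frame except the root is anchored.

The updates in lines 1–6 preserve $e+f$, $e-\sum_jc_j$, and the part of $x$ prime to $Q_\ell$. Just after a call and just before a return, $e$ and all $c_j$ vanish. By induction on length, a frame that is both opened and closed therefore ends with the register it started with. It returns to the site that called it and restores the caller's register. The segment from call to return has slope $1$.

Let the *base* $b$ of an anchored frame be its register at its opening or closing. At all own configurations of the frame,
$$e=\sum_jc_j,\qquad x=b\,(p_\ell/p_{\ell+1})^e\prod_jq_j^{c_j},\qquad v_{p_{\ell+1}}(b)=e+f.\tag{4}$$

**Lemma 6.2.** *Suppose that, in every run, opened frames have meter at most $H$ at their own configurations. Then the system is bounded.*

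*Proof.* We bound the number of own configurations of a frame, and then the depth of the tree.

An opened frame with initial fuel at least $H+2$ is not closed, because leaving the loop in line 1 would require $e\ge H+1$.

Consider an inner loop of any frame, with clock prime $p$. At successive loop heads the register takes the values $x,xg,xg^2,\dots$, where $g$ is a number in (1) or its inverse. Among any $7^{H+2}$ consecutive values, one satisfies
$$2^\rho Q_\ell\,xg^j\equiv1\pmod{p^{H+2}}.$$
A call made there never returns. So each execution of an inner loop has at most $\theta+7^{H+2}+1$ iterations. Moreover, a loop entered with its counter above $\theta+7^{H+2}$ is never left.

Each complete pass through lines 2–5 increases $c_3+c_4$ and ends with $c_4=0$. The loop in line 4 therefore bounds the number of passes. Thus each frame has at most $L$ own configurations, for a constant $L$. A step changes the meter by at most $2$, so a closed frame has meter at most $2L$. All anchored frames consequently have meter at most $H'=\max\{H,2L\}$.

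Let $F_1,\dots,F_n$ be anchored frames, each a child of the preceding one, with bases $b_1,\dots,b_n$. For $j<n$, let $e_j$ be the meter of $F_j$ when it calls $F_{j+1}$ or is returned to from $F_{j+1}$. The guard of the call and (4) give $\theta\le e_j\le H'$.

Fix $1<j<n-1$, and let $p$ be the clock prime of $F_j$. It is the meter prime of $F_{j-1}$ and the fuel prime of $F_{j+1}$. Hence
$$b_j\equiv1\pmod{p^{e_{j-1}}},\qquad b_{j+1}\equiv0\pmod{p^{e_{j+1}}}.$$
By (4), we have $b_{j+1}=1-\nu b_j$, where
$$\nu=2^\rho Q_\ell\,(p_\ell/p_{\ell+1})^{e_j}\prod_kq_k^{c_k}.$$
The number $\nu$ is a $p$-adic unit, and $\nu\ne1$ because $\rho\ge1$. Its exponents have absolute value at most $e_j+R$. Since $1-\nu=b_{j+1}+\nu(b_j-1)$, inequalities (2) and (3) give
$$\min\{e_{j-1},e_{j+1}\}\le v_p(\nu-1)<e_j.$$

So once the sequence $e_1,e_2,\dots$ fails to increase, it decreases strictly from then on. It follows that $n\le2H'+3$. The tree has bounded depth and branching, and each frame has boundedly many own configurations. ∎

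*Proof of Theorem 6.1.* An opened frame simulates $\mathcal M$ faithfully from its initial configuration, and its meter rises by two for each simulated step. If $\mathcal M$ halts after $n$ steps, Lemma 6.2 applies with $H=2n+2$.

Suppose that $\mathcal M$ does not halt. Then an opened frame never blocks:

- Its register remains odd and prime to its clock prime.
- Line 3 is reached with $c_3\ge2$.
- In line 6, $e\ge c_j$ by (4).
- Line 7 is reached with all counters zero, so the register equals the base and the return is enabled.

Assume that the meters of opened frames are bounded by some $H$. By the Chinese remainder theorem, some configuration makes a call with initial fuel at least $H+2$. The resulting frame never closes, and neither it nor its descendants block. The run is therefore infinite, contradicting Lemma 6.2.

Thus opened frames reach arbitrarily large meters $e$. The segment from the opening to such a configuration has slope $(p_\ell/p_{\ell+1})^e\prod_jq_j^{c_j}$. These slopes take infinitely many values. ∎

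### 6.3 Reduction to Losslessness

**Theorem 6.3.** *Over LIA, losslessness is undecidable, even when every predicate is a linear equation in two local terms.*

*Proof.* Take the system of Theorem 6.1. Use an array $a$ and, for each rule $k$, an array $y_k$ and the predicates
$$a[\mathtt i]=M_k\,y_k[\mathtt i]+C_k,\qquad a[\mathtt i+1]=A_k\,y_k[\mathtt i]+B_k.$$
We show that this set is lossless if and only if $\mathcal M$ halts.

*Suppose that $\mathcal M$ does not halt.* For a run of length $n$, let $u$ be the pattern asserting both equations of the rule used at each step. The projection of $[u]$ onto $(a[1],a[n+1])$ is the graph of an affine function on an infinite arithmetic progression. Its slope is that of the run.

Write $(x_j,x_j')$ for these two entries in four pairs of windows, and let
$$\psi:=\ x_1-x_2=x_3-x_4\ \wedge\ x_1'-x_2'\ne x_3'-x_4'.$$
Any two such progressions contain pairs with a common nonzero difference. Hence $(u,u)\sim_\psi(v,v)$ holds exactly when the slopes of $u$ and $v$ differ. There are infinitely many slopes, so the set is lossy by Lemma 3.3.

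*Suppose that $\mathcal M$ halts,* and let $T$ bound the lengths of runs. Consider a satisfiable word of length $n$. Eliminate $y_k[j]$ from the two literals containing it. There are three cases:

- If both literals are positive, rule $k$ sends $a[j]$ to $a[j+1]$. We then call position $j$ *linked*.
- If both are negative, no constraint remains.
- Otherwise, we obtain a congruence on one of $a[j],a[j+1]$ and a disequation in which both have nonzero coefficients.

Cut $a[1],\dots,a[n+1]$ into blocks, separating $a[j]$ from $a[j+1]$ whenever $j$ is unlinked. Each block has at most $T+1$ cells, all nonconstant affine functions of its first cell. The constraints involving only one block are satisfiable. They therefore allow its first cell to range over an infinite progression with finitely many points removed. Different blocks are related only by disequations between adjacent cells. So a block can be solved whatever values its neighbours have.

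For $n>2T+3$, let $j_1$ be the first unlinked position after $1$, and let $j_2$ be the last before $n$. Then $j_1\le T+2<n-T-1\le j_2$. Take any solution of the constraints confined to $a[1],\dots,a[j_1]$ and the cells $y_k[1]$. Take any solution of those confined to $a[j_2+1],\dots,a[n+1]$ and the cells $y_k[n]$. The two extend to a solution of the word, by filling the intervening blocks one at a time.

The summary is thus determined by the first and last $T+2$ letters. There are finitely many summaries, and Lemma 3.2 applies. ∎

## 7 Case studies

**Sorting and ring protocols.** The predicates in the experiments of [12] compare data without offsets. Their gain graphs have no positive arc, so all these sets are lossless. The commands for selection sort and Chang–Roberts are quantifier-free, and hence their exact abstract transition relations are regular. Predicates such as $a[\mathtt i]\le a[p]+5$ can be added freely, because they contribute no arcs.

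**Prefix sums.** Over $\mathbb Q$, take $s[\mathtt i+1]=s[\mathtt i]+a[\mathtt i]$ and $a[\mathtt i]\ge c$. For each length $n\ge3$, there is one circuit that is not a singleton. Its eliminant is
$$s[n]-s[1]-a[1]-(n-2)c.$$
The pair is therefore lossless exactly when $c=0$.

## 8 Related work

Indexed predicates originate with Flanagan and Qadeer [10] and were developed by Lahiri and Bryant [17]. Hong and Lin [12] introduced the abstraction into words and gave a sound procedure for computing regular supersets. They do not ask when the exact abstraction is regular, and we know of no earlier classification of predicate sets by this property.

Several sufficient conditions are known in neighbouring settings. Local consistency of order constraints underlies the automata for constraint LTL [7], and truncating large constants is a standard device for gap-order constraints [21]. Lemma 4.2 extends this device to sets containing positive arcs and cycles. Akshay et al. [2] show that satisfiability of timing constraints on linearly ordered events is MSO-definable.

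Felli, Montali and Winkler [9] study a *finite summary* property similar to the hypothesis of Lemma 3.2. They give sufficient criteria and show that the property is undecidable for systems with control flow. Our criteria for DA and LRA are also necessary, and our lower bounds use no control flow. The path automaton in Theorem 4.6 is related to the zigzag automata of [4]. PSPACE-completeness of problems on periodic graphs goes back to Orlin [20].

Finiteness of rational matrix semigroups is classical [14, 18, 19] and is now known to be in PSPACE [1]. Lemma 5.2 treats relations because ignoring a predicate makes the step between windows multivalued.

For generalized Collatz maps, Conway [6] proved undecidability of reachability, and Kurtz and Simon [16] proved it for convergence from all starting values. Ben-Amram [3] studied mortality of piecewise affine integer maps. These problems concern the eventual behaviour of each run, whereas Theorem 6.1 concerns a common bound on all runs.

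For Turing machines, the corresponding result is Hooper's [13]; see also [15]. Storing the two halves of a tape in two integers would not serve our purpose, since a pattern could use the equations of either register alone. Uniform boundedness is decidable for some single-path loops [11], and Zhao, Zhao and Gan [24] prove it PSPACE-complete for single-path linear-constraint loops over $\mathbb Z$ in any dimension. Theorem 6.1 shows that one variable with congruence guards already makes it undecidable. Background on the counter machines we reduce from can be found in [8].

## 9 Concluding remarks

In difference arithmetic, one graph condition on the predicates determines whether regular languages can represent the exact abstraction of every quantifier-free program. When it holds, a finite local check computes that abstraction. When it fails, some safety proof is lost under every choice of regular supersets. Losslessness remains decidable in linear rational arithmetic and becomes undecidable in linear integer arithmetic.

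Three questions remain open. We have not determined the complexity of the rational case. For the two linear theories our results concern state formulae, and we do not claim an analogue of Theorem 4.5 for transitions. Finally, our integer reduction relies on equations, so it does not settle the case of LIA predicates that are all inequalities.
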